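# Planning with Partially Symmetric Objectives: How Much Symmetry Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhong, Du, Salakhutdinov and Yang showed that planning in deterministic systems is efficient when the objective $f(r_1,\dots,r_H)$ is stable under rounding and invariant under all permutations of the time steps. Without symmetry it is intractable. We ask which permutation groups can replace the full symmetric group. Under the non-uniform Exponential Time Hypothesis, we answer this exactly for groups whose orbits on the time steps have size $H^{\Omega(1)}$, including all transitive groups. Polynomial-time planning is possible if and only if the group has polynomially many orbits on $\{0,1\}^H$ and its block systems have logarithmic width relative to the order of time. We also determine when the running time can be linear in the size of the system, and we classify *all* permutation groups at the level of quasi-polynomial time.

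## 1 Introduction

Wang et al. [1] study planning with a black-box objective $f(r_1,\dots,r_H)$. If $f$ is symmetric and stable under rounding, their algorithm finds an $\varepsilon$-optimal policy in time $|\mathcal S||\mathcal A|\cdot H^{O(1)}$ for fixed accuracy. With no symmetry, they show that $\Omega(2^H)$ evaluations of $f$ can be necessary.

Many objectives lie between these extremes. Suppose that an agent inspects each of $m$ sites twice on a fixed schedule, so $H=2m$. It may care about the worst site, judged by the better of its two inspections. This objective is not symmetric, but it is invariant under every permutation that preserves the pairing of the time steps. This suggests the question we study:

> *For which **groups** of permutations of the time steps does invariance make planning efficient?*

One might expect the answer to depend only on the number of inequivalent reward sequences. It does not. Our results give the following for objectives invariant under the pairing, with the lower bounds under the hypotheses of Section 3.

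1. If the two visits to each site are consecutive, planning takes time $|\mathcal S||\mathcal A|\cdot H^{O(1)}$.
2. If the agent makes two passes, in the same or in opposite orders, planning is polynomial, but not subquadratic in $|\mathcal S||\mathcal A|$.
3. If the sites form a square, scanned first by rows and then by columns, there is no polynomial-time algorithm, even for $\varepsilon=1/100$.

The three groups are conjugate, and in each case polynomially many evaluations of $f$ suffice.

### 1.1 Our Contributions

Let $\mathbf G=(G_H)$ be a family of groups $G_H\le \mathrm{Sym}(H)$, defined for infinitely many $H$. We call it *spread* if, for some $\gamma>0$, every orbit of $G_H$ on $[H]$ has at least $H^\gamma$ steps. Write $M=|\mathcal S||\mathcal A|$.

**Definition 1.1** (Patterns). *$N_k(G)$ is the number of orbits of $G$ on $[k]^H$.*

A set $X\subseteq[H]$ *splits* a set that meets both $X$ and its complement. A *break* of $X$ is a split pair $\{h,h+1\}$, and $\partial(X)$ is the number of breaks. Given a partition $\mathcal B$ of $[H]$ into *blocks*, $\sigma(X)$ is the number of blocks split by $X$. The partition is *$G$-invariant* if $G$ permutes its blocks.

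**Definition 1.2** (Width and cut). *A hierarchy is a rooted binary tree with leaf set $[H]$, each node being identified with the set of leaves below it. For $p\ge2$, let $w_p(\mathcal B)$ be the least $w$ such that some hierarchy has $\partial(X)\le p$ and $\sigma(X)\le w$ at every node $X$. Let $\mathrm{cut}(\mathcal B)=\max_h\sigma([h])$.*

**Definition 1.3** (Time graph). *The graph $\Gamma_{\mathcal B}$ consists of the path $1,\dots,H$, whose edges we call time edges, and one node for each block, adjacent to the steps of that block. Its treewidth is $\mathrm{tw}(\mathcal B)$.*

We define $w_p(G)$, $\mathrm{cut}(G)$ and $\mathrm{tw}(G)$ by maximizing over $G$-invariant partitions.

**Theorem 1.4** (Polynomial time). *Assume ETH. A spread family admits planning in time $(MH)^{O(1)}$ if and only if*

*(i) $N_2(G_H)\le H^{O(1)}$, and*

*(ii) $w_p(G_H)=O(\log H)$ for some constant $p$.*

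*Unconditionally, $H^{O(1)}$ evaluations of $f$ suffice if and only if (i) holds.*

**Theorem 1.5** (Linear time). *Let a spread family satisfy (i). If $\mathrm{cut}(G_H)=O(\log H)$, it admits planning in time $M\cdot H^{O(1)}$. Otherwise, assuming SETH, it does not admit planning in time $M^{2-\eta}H^{O(1)}$ for any $\eta>0$.*

**Theorem 1.6** (Arbitrary groups). *Assume ETH. An arbitrary family admits planning in time quasi-polynomial in $MH$ if and only if $N_k(G_H)$ is quasi-polynomially bounded for every fixed $k$ and $\mathrm{tw}(G_H)\le(\log H)^{O(1)}$.*

The setting of [1] is $G_H=\mathrm{Sym}(H)$, where $N_2=H+1$ and the cut is $1$. Our algorithms are deterministic and unconditional. Our conditional lower bounds use one explicit concave, 1-Lipschitz objective for each partition.

## 2 Related Work

We take the model, the regularity conditions and the rounding from [1]. Section 4 extends their histogram dynamic program, and our query lower bound extends theirs.

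Clote and Kranakis [2] and Babai, Beals and Takácsi-Nagy [3] relate $N_2(G)$ to the cost of *evaluating* $G$-invariant functions. That cost does not depend on the order of the coordinates. The structure of groups with few orbits is studied in [3] and, for infinite groups, by Falque and Thiéry [4]. Lemma 3.2 is a statement of this kind, proved here in the form we need. We do not claim its method as new.

The closest algorithmic work concerns paths that avoid forbidden pairs of vertices. Kolman and Pangrác [5] and Kováč [6] classify that problem according to whether pairs may be disjoint, nested or crossing. In particular, they show that the order of the pairs matters. Our classification treats each family of partitions individually. Dynamic programming over unions of intervals appears in parsing [7], and graphs like $\Gamma_{\mathcal B}$ appear in pattern matching [8].

Marx [9] proves treewidth lower bounds for constraint satisfaction by embedding formulas along flows. His bounds use unbounded domains and lose a logarithmic factor in the exponent. Here rewards take constantly many values, and the threshold $O(\log H)$ allows no such loss. Lemma B.2, our main technical step, meets both requirements by exploiting the time line. It borrows the separator argument and the disjoint-or-intersecting alternative from proofs of grid theorems [10, 11, 12]. Our SETH reduction follows Williams [13].

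## 3 Preliminaries

**Deterministic Systems.** A system has states $\mathcal S$, actions $\mathcal A$, an initial state $s_1$, transitions $T:\mathcal S\times\mathcal A\to\mathcal S$ and rewards $r:\mathcal S\times\mathcal A\to[0,1]$. Policies may depend on time, so every trajectory is induced by a policy.

**Objectives.** Following [1], we call $f:[0,1]^H\to[0,1]$ *$(\varepsilon,\delta)$-regular* if each of two operations changes it by at most $\varepsilon/4$: zeroing all entries below $\delta$, and multiplying the entries by factors in $[1,1+\delta]$. A function that is 1-Lipschitz in $\ell_\infty$ is $(\varepsilon,\varepsilon/4)$-regular.

A family *admits planning* within a time bound if, for every fixed $(\varepsilon,\delta)$, some algorithm within that bound finds an $\varepsilon$-optimal policy with probability at least $0.9$. It receives the system, generators of $G_H$, and a unit-cost oracle for a regular $G_H$-invariant $f$. Constants, including exponents, may depend on $\mathbf G,\varepsilon,\delta$.

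Rounding rewards down to $0$ or to a number $\delta(1+\delta)^j$, $j\ge0$, changes $f$ by at most $\varepsilon/2$. It therefore suffices to optimize exactly when rewards lie in a set $R$ of constant size $k$.

**Hypotheses.** ETH says that 3-SAT with at most $\mu$ clauses needs time $2^{\Omega(\mu)}$. We may assume that each variable occurs at most three times. SETH says that for every $\eta>0$ there is an integer $c$ such that CNF-SAT with $\nu$ variables and at most $c\nu$ clauses needs time $2^{(1-\eta)\nu}$. These are the sparsified forms [14].

A family of groups may be uncomputable and may skip horizons. We therefore use both hypotheses *non-uniformly*: they hold at all sufficiently large sizes, against randomized algorithms with advice whose length counts toward the running time.

**Frames.** The algorithms use the following description of a group.

**Definition 3.1.** *A frame for $G$ consists of a $G$-invariant partition $\mathcal B$, a $G$-invariant grouping of its blocks into classes, and an ordering of each block. Blocks in one class have equal size. A permutation of the blocks of a class acts rigidly if it respects their orderings and fixes all other steps. We require $G$ to contain the rigid action of every even permutation of each class. The size of the frame is the larger of the number of classes and the maximum block size.*

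**Lemma 3.2.** *A spread family satisfying (i) has frames of size $O(1)$. Any family with $N_2(G_H)$ quasi-polynomially bounded has frames of size $(\log H)^{O(1)}$. These frames can be computed in polynomial time.*

The proof is in Appendix A.

## 4 Algorithm for Small Cuts

We begin with the algorithm of Theorem 1.5. Fix a frame of size $b=O(1)$.

**High-level Ideas.** We keep a histogram of the completed blocks and remember the unfinished blocks exactly.

Call $x,x'\in R^X$ *interchangeable* if $f(x,y)=f(x',y)$ for all $y\in R^{[H]\setminus X}$. For this section's bookkeeping, divide every class with at most $k^b$ blocks into one-block classes. The *signature* of $x\in R^X$ records:

- the entries of $x$ in blocks split by $X$;
- for each class and each word, the number of blocks of that class inside $X$ on which $x$ spells that word.

**Lemma 4.1.** *There are at most $k^{b\sigma(X)}(H+1)^{bk^{2b}}$ signatures on $X$. Vectors with equal signatures are interchangeable.*

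*Proof.* There are at most $bk^b$ classes and $k^b$ words per class, which gives the count. If the signatures agree, then $(x,y)$ and $(x',y)$ differ by a rigid permutation of each class. A class with more than one block has more than $k^b$ blocks, so two of them spell the same word. Swapping these if necessary makes the permutation even. ∎

**Dynamic Programming.** For each $h$, keep one trajectory of length $h$ for each attainable pair of next state and signature on $[h]$. Extend the kept trajectories by every action and discard duplicates. By Lemma 4.1, no attainable objective value is lost. If the cut is $O(\log H)$, this takes time $M\cdot H^{O(1)}$.

**Output the Policy.** Evaluate $f$ once for each signature on $[H]$ and return the best trajectory. Since $\sigma([H])=0$, this uses $H^{O(1)}$ evaluations whatever the cut is. This also proves the query upper bound in Theorem 1.4.

## 5 Algorithm for Small Width

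**High-level Ideas.** When many blocks are unfinished at once, we build several pieces of the trajectory together and remember the states at their ends.

A *partial trajectory* on $X$ assigns a pair $(s_h,a_h)$ to each $h\in X$. It must satisfy $s_{h+1}=T(s_h,a_h)$ whenever $h,h+1\in X$, and use the initial state if $1\in X$. Its *interface* lists one state for each break $\{h,h+1\}$: this is $T(s_h,a_h)$ if $h\in X$, and $s_{h+1}$ otherwise.

Suppose that we have a hierarchy with $\partial\le p$. Suppose also that at each node $X$ the set $R^X$ is divided into at most $K$ *types*, each consisting of interchangeable vectors.

**Algorithm 1.**

1. At each leaf, list all partial trajectories.
2. At each internal node, list all unions of one entry from each child that are partial trajectories.
3. After forming each list, keep one entry for each interface and type.
4. Return the root entry with the largest value of $f$.

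**Lemma 5.1.** *Algorithm 1 returns an optimal trajectory using $(M^pKH)^{O(1)}$ operations and type comparisons.*

*Proof.* Each pruned list has at most $|\mathcal S|^pK$ entries, which gives the time bound.

We show by induction that every partial trajectory on a node has a listed counterpart with the same interface and interchangeable rewards. This is clear at leaves. At an internal node, replace its restrictions to the two children by their counterparts. The validity and the interface of the union depend only on the children's interfaces, so they are unchanged. Replacing one child at a time shows that the rewards remain interchangeable. Pruning preserves both properties. At the root, interchangeable vectors have equal objective values. ∎

**Running Time.** There are $H^{O(p)}$ sets with $\partial\le p$. Processing them in order of size, and trying every division into two such sets, finds a hierarchy attaining $w_p(\mathcal B)$ in time $H^{O(p)}$. Take the frame's partition for $\mathcal B$ and signatures for types. Under (i) and (ii), $K=H^{O(1)}$. This proves sufficiency in Theorem 1.4.

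## 6 Algorithm for Arbitrary Groups

Assume the conditions of Theorem 1.6, and take a frame of size $b=(\log H)^{O(1)}$. Signatures are now too numerous, so we use coarser types. Let $G[X]$ be the subgroup of elements that move only steps of $X$. Appendix A proves the following.

**Lemma 6.1.** *If $X$ is a union of blocks, then $G[X]$ has at most $H^{8b^2}N_{k+1}(G)$ orbits on $R^X$.*

**Types.** For a general $X$, let $X^\circ$ be the union of the blocks inside $X$. The type of $x$ consists of its entries on $X\setminus X^\circ$ and the $G[X^\circ]$-orbit of its restriction to $X^\circ$. Vectors of equal type are interchangeable. There are at most $k^{b\sigma(X)}H^{8b^2}N_{k+1}(G)$ types. Babai's algorithm [15] tests equivalence of two strings under a permutation group in quasi-polynomial time, so it compares types.

**Hierarchy.** Compute a tree decomposition of $\Gamma_{\mathcal B}$ of width $\theta=O(\mathrm{tw}(\mathcal B))$, in time $2^{O(\theta)}H^{O(1)}$ [10]. Make it rooted and binary, and give each step $h$ its own leaf with bag $\{h\}$. These leaves induce a hierarchy.

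The bag at a node $X$ meets every path from $X$ to $[H]\setminus X$. It therefore contains an endpoint of every break, and the node or a step of every split block. Hence $\partial(X)\le2\theta+2$ and $\sigma(X)\le\theta+1$. Lemma 5.1 now proves sufficiency in Theorem 1.6.

## 7 Hardness Results

**Necessity of Few Patterns.** Take one state and $k$ actions with rewards $1/k,\dots,k/k$. For each orbit $O$ of reward sequences, define
$$f_O(x)=\max\{0,\ 1/(2k)-\mathrm{dist}_\infty(x,O)\}.$$
These functions are $G$-invariant and 1-Lipschitz, and at most one is nonzero at any point. For $\varepsilon<1/(2k)$, an $\varepsilon$-optimal policy must produce a sequence in $O$.

Fix the coins of an algorithm making at most $q$ queries, and answer every query with zero. It fails on every $O$ missed by both its queries and its output, and these hit at most $q+1$ orbits. Averaging over $O$ gives $q\ge0.9N_k(G)-1$. Thus the pattern conditions in Theorems 1.4 and 1.6 are necessary.

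**Hard Objective.** The remaining lower bounds use
$$f_{\mathcal B}(x)=\min\Big\{\min_h x_h,\ \ \tfrac12-\tfrac12\max_{B\in\mathcal B}\max_{h,h'\in B}|x_h-x_{h'}|\Big\}.$$
It is concave, 1-Lipschitz, and invariant under every group preserving $\mathcal B$. It equals $1/2$ exactly when all rewards are at least $1/2$ and are constant on each block.

**Necessity of Small Width, Cut and Treewidth.** A state can carry $\log_2|\mathcal S|$ bits along a time edge. Under $f_{\mathcal B}$, a block can carry a few bits between distant steps. Appendix B routes the variables of a formula through these two channels, completing the proofs of all three theorems. For width it proves a more precise statement.

**Theorem 7.1.** *Assume ETH. For every $\alpha\ge1$ there is a $p$ with the following property. If a family has an algorithm for $(\varepsilon,\delta)=(1/100,1/400)$ with running time $M^\alpha H^{O(1)}$, then $w_p(G_H)=O(\log H)$.*

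**The Inspection Examples.** The group preserving a pairing is transitive and has $N_2=\binom{m+2}{2}$. Its only nontrivial invariant partition is the pairing. Consecutive visits give cut $1$. Two passes give cut $m$. If the passes have equal or opposite orders, adding one pair at a time shows $w_4\le1$.

Now divide the sites into a $t\times t$ array of equal plots. Scan the plots first by rows and then by columns, using the same order within each plot. We claim that $w_p\ge m/4$ whenever $t\ge12p$.

Every hierarchy has a node $X$ with $H/3\le|X|\le2H/3$. If $\partial(X)\le p$, then $X$ splits at most $p$ of the rows and columns. Removing these from $X$ deletes at most $m/12$ steps. What remains is a fraction $u$ of the first-pass rows and a fraction $v$ of the second-pass columns, with $u+v\in[1/2,3/2]$. It splits $(u+v-2uv)m\ge3m/8$ pairs, which proves the claim.

Taking $t=\sqrt m$ gives the third example of the introduction. For constant $t$, adding pairs plot by plot gives $w_{4t^2}\le1$, so planning is polynomial. By Theorem 7.1, however, the necessary exponent of $M$ tends to infinity with $t$.

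## 8 Conclusion

For spread families, the number of patterns decides whether polynomially many evaluations suffice, and the position of the blocks in time decides whether planning is also fast. For families with small orbits we obtain only the quasi-polynomial classification, and their exact polynomial-time boundary remains open. So does the exact exponent of $M$ as a function of the family.

## A Proofs of Lemmas 3.2 and 6.1

We use three known facts.

- A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ [16].
- A subgroup of a finite product of nonabelian simple groups that projects onto every factor is a direct product of full diagonal subgroups of disjoint subproducts [17].
- For $m>6$, every automorphism of $\mathrm{Alt}(m)$ is induced by a relabeling of the points.

*Proof of Lemma 3.2.* Suppose $N_2(G)<\lambda^\beta$, where $\lambda\ge2$ and $\beta\ge2$ is an integer. Put $n_0=\lceil C(\lambda\beta)^4\rceil$ for a large absolute constant $C$. We construct a frame of size $(\lambda\beta)^{O(1)}$. Its size is at most $\beta^3$ if every orbit has more than $\beta^2n_0$ steps.

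This suffices. For the first assertion, take $\lambda=H^{\gamma/5}$ and constant $\beta$, using singleton blocks and classes for the finitely many small $H$. For the second, take $\lambda=2$ and polylogarithmic $\beta$.

**Step 1: Alternating actions.** We have $N_2(G)\ge\prod_O(|O|+1)$, where $O$ ranges over the orbits on $[H]$. So there are at most $\beta\lambda$ orbits, and fewer than $\beta$ have size at least $n_0$.

Fix an orbit $O$ with $|O|\ge n_0$. An invariant partition of $O$ into $u$ parts of size $v$ gives $N_2(G)\ge\binom{u+v}{u}$, because the multiset of intersection sizes of a subset with the parts is an invariant. If $u,v\ge\beta$, this is at least $(\sqrt{n_0}/\beta)^\beta\ge\lambda^\beta$. Hence $\min(u,v)<\beta$.

Take a maximal chain of invariant partitions of $O$, starting from singletons. Call the parts of the last partition with part size at most $\beta$ *cells*, and the parts of the next partition *regions*. There are fewer than $\beta$ regions, each containing $m=m(O)\ge|O|/\beta^2$ cells.

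By maximality, the stabilizer of a region induces a primitive group $P$ on its cells. Nonempty unions of these cells are $G$-equivalent only if they are $P$-equivalent. Therefore $|P|\ge(2^m-1)/\lambda^\beta\ge2^{m/2}$, and $P\supseteq\mathrm{Alt}(m)$ by the first fact.

**Step 2: Blocks and classes.** Call $O$ *long* if $|O|\ge n_0$ and $m(O)>n_0$. Every orbit with more than $\beta^2n_0$ steps is long. The union $E$ of the orbits that are not long thus has at most $\lambda\beta^3n_0$ steps. The long orbits contain at most $\beta^2$ regions in total.

Let $G^\circ$ be the normal subgroup fixing $E$ pointwise and each of these regions setwise. The quotient $G/G^\circ$ embeds in a product of iterated wreath products of symmetric groups of degree at most $n_0$. Its simple sections have order at most $n_0!$, so none is $\mathrm{Alt}(m)$ with $m>n_0$.

In every region of a long orbit, $G^\circ$ therefore induces a nontrivial normal subgroup of $P$. This subgroup contains $\mathrm{Alt}(m)$. Hence $D=[G^\circ,G^\circ]$, which is normal in $G$, induces exactly $\mathrm{Alt}(m)$.

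Within the long orbits, merge cells that have the same stabilizer in $D$ into one block. Make the steps of $E$ singleton blocks, and take the $D$-orbits of blocks as classes. Both partitions are $G$-invariant, by normality. By the second and third facts, a block contains at most one cell from each region, and $D$ induces on the blocks the direct product of the alternating groups of the classes. Blocks have size at most $\beta^3$, and there are at most $\beta^2+|E|$ classes.

**Step 3: Rigidity.** Fix a class outside $E$ and a prime $\rho\in(\beta^3,2\beta^3]$. The class has more than $2\rho$ blocks. Every $\rho$-cycle of them has a lift in $D$ that fixes all other blocks pointwise. To obtain it, take a lift fixing those blocks setwise, and raise it to a power divisible by $(\beta^3)!$ and congruent to $1$ modulo $\rho$.

Take such lifts $g,g'$ of two cycles sharing exactly one block $B_1$. The commutator $\tau=gg'g^{-1}g'^{-1}$ maps $x\mapsto gx\mapsto g'x\mapsto x$ for $x\in B_1$, and fixes everything else. Order $B_1$, $B_2=gB_1$ and $B_3=g'B_1$ so that $\tau$ is rigid.

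For each other block $B_j$ of the class, take such a lift $g_j$ of a $\rho$-cycle that avoids $B_1,B_2$ and sends $B_3$ to $B_j$. Use it to transport the order of $B_3$ to $B_j$. Then $g_j\tau g_j^{-1}$ is the rigid 3-cycle $(B_1,B_2,B_j)$. Together with $\tau$, these generate all rigid even permutations of the class.

The construction uses only orbits, minimal block systems, stabilizers and kernels of explicit actions, derived subgroups, and preimages. All are computable in polynomial time [18]. ∎

*Proof of Lemma 6.1.* In each class, reserve four blocks outside $X$, or all its blocks outside $X$ if there are fewer than four. The union $Z$ of the reserved blocks has at most $4b^2$ steps.

Let $G_1$ be the subgroup preserving $X$ and fixing $Z$ pointwise. Extend vectors in $R^X$ by a new symbol outside $X$. The pointwise stabilizer of $Z$ has index at most $H^{|Z|}$ in $G$, and an element of it mapping one extended vector to another lies in $G_1$. So $G_1$ has at most $H^{|Z|}N_{k+1}(G)$ orbits on $R^X$.

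Let $G_2$ be the subgroup preserving $X$ and moving only steps of $X\cup Z$. We claim that every $g\in G_1$ agrees on $X$ with an element of $G_2$.

Consider a class with an unreserved block outside $X$, and let $Z_1,\dots,Z_4$ be its reserved blocks. Since $g$ fixes $Z_1$, it preserves the class. Compose $g$ with a rigid even permutation so that it fixes each unreserved outside block setwise, swapping $Z_3$ and $Z_4$ if parity requires it. Do this in every such class.

For each unreserved outside block $B$, let $\tau$ be the rigid 3-cycle $(B,Z_1,Z_2)$ in its class. Then $c_B=g\tau g^{-1}\tau^{-1}$ agrees with $g$ on $B$ and moves only steps of $B\cup Z$. The element $(\prod_Bc_B^{-1})g$ proves the claim.

Thus $G_2$ has no more orbits on $R^X$ than $G_1$. The lemma follows because $G[X]$ has index at most $H^{|Z|}$ in $G_2$. ∎

## B Lower Bounds

### B.1 From Formulas to Systems

A *layout of load $\Lambda$* of a CNF formula assigns a connected subgraph of $\Gamma_{\mathcal B}$ to each variable. It places each clause at a step lying in the subgraphs of all its variables. Each step must lie in at most $\Lambda$ subgraphs, and each block node in at most four.

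**Lemma B.1.** *From a layout of load $\Lambda$, one can construct a system with $M=O(H4^\Lambda)$ whose optimal value under $f_{\mathcal B}$ is $1/2$ if the formula is satisfiable, and at most $1/2-1/60$ otherwise.*

*Proof.* Let $V_h$ consist of the variables whose subgraph contains $h$ or the node of its block. Then $|V_h|\le\Lambda+4$. An action is a string of $\Lambda+4$ bits, read at step $h$ as an assignment to $V_h$. The state records the time and the previous action.

The reward is $0$ if the action violates a clause placed at $h$, or disagrees with the previous action on $V_{h-1}\cap V_h$. Otherwise it is $1/2+z/30$, where $z\in\{0,\dots,15\}$ encodes the values of the variables at the block node.

A satisfying assignment gives value $1/2$. Conversely, a value above $1/2-1/60$ forces all rewards to be nonzero and constant on blocks. Each variable then keeps its value across every time edge and block node of its subgraph. By connectivity, these values define one assignment, and it satisfies every clause. ∎

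### B.2 Necessity of Small Width

**Lemma B.2** (Wiring). *For every $t\ge2$ there is a $p$ such that the following holds for all $\mathcal B$ and all integers $L\ge1$. If $w_p(\mathcal B)>pL$, then there are an integer $d\ge L$, steps $u_1,\dots,u_t,v_1,\dots,v_t$, and $d$ walks in $\Gamma_{\mathcal B}$ from $u_i$ to $v_j$ for every $(i,j)$, such that each block node lies on at most two walks and each step on at most $10td$.*

*Proof.* Put $W=2t^2(2t)^{t^4}L$ and $p=6tW/L$, which depends only on $t$. Let $\kappa(X)=L\,\partial(X)+\sigma(X)$. Adding or removing one step changes $\kappa$ by at most $2L+1\le W$.

**Step 1: Highly connected intervals.** We claim that there are $2t$ disjoint intervals such that $\kappa(Y)\ge W$ whenever $Y$ contains one of them and is disjoint from another.

Suppose not. We show that every $X$ with $|X|\ge2$ and $\kappa(X)\le pL$ divides into two nonempty sets with $\kappa\le pL$. Starting from $[H]$, this gives a hierarchy contradicting $w_p(\mathcal B)>pL$.

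If $\kappa(X)\le pL-W$, split off any step. Otherwise, charge $L$ for each break to its endpoint in $X$, and charge $1$ for each split block to one of its steps in $X$. The total charge is $\kappa(X)>4tW$, and no step receives more than $W$. A left-to-right scan gives $2t$ disjoint intervals, each of charge at least $W$. By assumption, some $Y$ with $\kappa(Y)<W$ contains one of them and is disjoint from another.

Any time edge or block split by $X\cap Y$ but not by $Y$ lies inside $Y$ and is split by $X$. Its charge therefore lies in $X\cap Y$, and
$$\kappa(X\cap Y)\le\kappa(Y)+\mathrm{charge}(X\cap Y)<W+(\kappa(X)-W)=\kappa(X).$$
The same holds for $X\setminus Y$. Both sets carry charge, so both are nonempty. This proves the claim.

**Step 2: Flows.** Name the intervals $I_1,\dots,I_t,J_1,\dots,J_t$. Give time edges capacity $L$, block nodes capacity $1$, and everything else infinite capacity. A cut separating $I_i$ from $J_j$ has capacity at least $\kappa(Y)\ge W$, where $Y$ is the set of steps still reachable from $I_i$.

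By the integral max-flow min-cut theorem, for each $(i,j)$ there is a family of $W$ paths from $I_i$ to $J_j$, with repetitions allowed, that respects the capacities. Within one family, each block node lies on at most one path, and each step on at most $2L+1\le3L$.

Say that two paths *clash* if they share a block node. Process the pairs of distinct families in turn, keeping all families at a common size $n$, initially $W$. Suppose the current pair has subfamilies of size $n/(2t)$ with no clash between them. Then pass to these subfamilies, and shrink all other families arbitrarily to that size. If it has no such subfamilies, stop. There are fewer than $t^4$ pairs, so $n$ remains a positive multiple of $2t^2L$.

**Step 3: The process finishes.** In this case no two remaining paths clash. Set $d=n$, choose $u_i\in I_i$ and $v_j\in J_j$, and extend each path within its two intervals to these steps. Each block node lies on at most one walk. Since the intervals are disjoint, each step lies on at most $3Lt^2+td\le10td$ walks.

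**Step 4: The process stops.** In this case there are families $\mathcal P,\mathcal Q$ of size $n$ such that any two subfamilies of size $n/(2t)$, one from each, contain a clashing pair. We build all the walks from these two families. Set $d=n/(2t^2)\ge L$.

Sort $\mathcal P$ by starting step, and divide it into $t$ consecutive groups of size $n/t$. Let $u_i$ be the earliest start in group $i$. Define groups of $\mathcal Q$ and steps $v_j$ in the same way.

For each $(i,j)$, greedily select $d$ clashing pairs of unused paths, one from group $i$ of $\mathcal P$ and one from group $j$ of $\mathcal Q$. Each group supplies only $td=n/(2t)$ paths in total. At least $n/(2t)$ therefore remain unused, and the selection never fails.

A selected pair $(P,Q)$ gives the following walk. Follow time edges from $u_i$ to the start of $P$, and follow $P$ to a shared block node. Then follow $Q$ backwards to its start, and follow time edges to $v_j$.

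Each block node lies on at most two walks. Within a family, the time spans of the starts of different groups share no edge. A step therefore lies on nontrivial extensions from at most two groups of each family. It lies on at most $6L+4td\le10td$ walks in all. ∎

*Proof of Theorem 7.1.* Choose $t$ large in terms of $\alpha$ and the constant in ETH, and take $p$ from Lemma B.2. Let $C\ge1$ be a constant such that constructing the system of Lemma B.1 and running the assumed algorithm on it, including the evaluations of $f_{\mathcal B}$, costs $4^{\alpha\Lambda}H^C$ times a polynomial in the formula size. Put $L=\lceil C\log_2H\rceil$.

Suppose that for infinitely many $H$, some $G_H$-invariant partition has $w_p(\mathcal B)>pL$. Take the walks of Lemma B.2 and put $\mu=\lfloor t^2d/20\rfloor$. Consider any 3-CNF formula with at most $\mu$ clauses and at most three occurrences of each variable.

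Divide its at most $3\mu$ variables evenly into $t$ groups. Each group has at most $9\mu/t+3$ occurrences. Classify the clauses by the groups of their variables, which gives $O(t^3)$ kinds, and distribute each kind evenly among $t$ clause groups. For large $H$, the number of occurrences of variable group $i$ in clause group $j$ is at most
$$9\mu/t^2+O(t^3)\le d.$$

Place clause group $j$ at $v_j$, and give each such occurrence its own walk from $u_i$ to $v_j$. The walks of one variable share $u_i$, so their union is connected. This is a layout of load $10td$.

By Lemma B.1, a $1/100$-optimal policy decides satisfiability. Supply the horizon, generators, partition and walks as advice. Since $H^C\le2^d$, the total time is $2^{O(\alpha td)}=2^{O(\alpha\mu/t)}$, with absolute implied constants. This holds for infinitely many $\mu$, and contradicts ETH by the choice of $t$. ∎

### B.3 Necessity of Small Cuts

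We prove the lower bound in Theorem 1.5. Suppose that planning takes time $M^{2-\eta}H^{O(1)}$, where $0<\eta<1$. Let $c$ be the SETH constant for $\eta/4$.

If the cut is not $O(\log H)$, there is a sequence of horizons along which a prefix $[h]$ splits $d$ blocks of an invariant partition, with $d/\log H\to\infty$. Let $\nu$ be the largest even integer with $(c+1)\nu\le d$. Take a formula with $\nu$ variables and at most $c\nu$ clauses.

Call $[h]$ the first phase and its complement the second. The system has two actions. In the first $\nu/2$ steps of each phase, the actions choose an assignment to the corresponding half of the variables. The state remembers it until that phase ends, so $M=O(H2^{\nu/2})$. At least $c\nu$ split blocks avoid these $\nu$ steps. Give each clause its own such block, and set the rewards as follows.

- At first-phase steps of a clause's block, the reward is $1$ if the first half-assignment satisfies the clause, and $1/2$ otherwise.
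- At second-phase steps of that block, the action chooses between $1/2$ and $1$ if the second half-assignment satisfies the clause. Otherwise the reward is $1$.
- All other rewards are $1$.

The rewards on a clause's block can be made constant exactly when one of the halves satisfies it. So the optimal value of $f_{\mathcal B}$ is $1/2$ for satisfiable formulas and $1/4$ otherwise. We decide satisfiability in time $2^{(1-\eta/2)\nu}H^{O(1)}=2^{(1-\eta/2+o(1))\nu}$, contradicting SETH. ∎

### B.4 Necessity of Small Treewidth

We complete the proof of Theorem 1.6. Every graph of treewidth $\theta$ has an $n\times n$ grid minor with $n=\Omega(\theta^{c_0})$, for an absolute constant $c_0>0$ [19]. If $\mathrm{tw}(G_H)$ is not polylogarithmic, we obtain such minors in graphs $\Gamma_{\mathcal B}$, with $\log n/\log\log H\to\infty$ along a sequence of horizons.

Take a 3-CNF formula with at most $n/3$ clauses. Assign distinct rows to its variables and distinct columns to its clauses, viewing each row or column as the union of its branch sets. Every column contains a step, because block nodes are pairwise nonadjacent. Place each clause at a step of its column.

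Give each variable the connected subgraph induced by its row and the columns of its clauses. Every node lies in at most four of these subgraphs. Lemma B.1 then gives a system with $M=O(H)$. A quasi-polynomial planner would decide the formula in time $2^{(\log H)^{O(1)}}=2^{o(n)}$, contradicting ETH. ∎
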